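\documentclass{article}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ds}{d_{\rm sum}}
\newcommand{\DM}{\textsc{Diverse Matchings}}
\newcommand{\DCB}{\textsc{Diverse Matroid Common Bases}}
\newcommand{\DIS}{\textsc{Diverse Interval Schedulings}}

\title{Limits of Approximation for Finding Diverse Matchings,\\ Common Bases, and Interval Schedulings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offering several solutions to a user helps only if they differ from each other.
Hanaka et al.\ showed that, for many combinatorial problems, the maximum sum of pairwise weighted Hamming distances among $k$ solutions can be approximated within $1-2/k$, and within nearly $1-1/k$ if duplications are allowed.
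They asked whether this task is APX-hard for matchings and for common bases of two matroids.
We prove that it is APX-hard in both cases, for every fixed $k\ge 2$.
For matchings, we also determine the order of the best possible error: there is an absolute constant $c>0$ such that, for every fixed $k\ge2$, factor $1-c/k$ is NP-hard to achieve, even for perfect matchings in unweighted graphs of maximum degree three.
For weighted interval schedulings with $k$ part of the input, factor $1-(1-\varepsilon)/k$ is NP-hard to achieve for every $\varepsilon\in(0,1)$.
When duplications are allowed, this matches the known randomized algorithm including the leading constant of the error.
All our lower bounds hold both with and without duplications.
\end{abstract}

\section{Introduction}

A mathematical model rarely records everything that its user cares about.
One remedy is to compute $k$ feasible solutions that are far apart and leave the final choice to the user.
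This idea has been pursued in several communities (see~\cite{EB} for a survey), and a standard way to measure how far apart the solutions are is the sum of their pairwise Hamming distances~\cite{Baste,Gao,HanakaPaths}.

For this measure, Hanaka et al.~\cite{Hanaka} gave two general approximation frameworks.
The first one implements the local search of Cevallos et al.~\cite{CEZlocal} with a top-$k$ enumeration algorithm, and it finds $k$ distinct solutions with factor $\max(1-2/k,1/2)$.
G\'alvez et al.~\cite{Galvez} state the slightly better factor $\max(1-2/(k+1),1/2)$ for this local search.
The second framework allows duplications and achieves $(1-\delta)(1-1/k)$ in expectation, in time polynomial in the input size, $k$, and $1/\delta$.
The applications in~\cite{Hanaka} include matchings, common bases of two matroids, and interval schedulings.
The last problem has a polynomial-time approximation scheme (PTAS), and the APX-hardness of the first two was left open.

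These frameworks use almost nothing about the problem to which they are applied.
One may therefore hope for a much smaller error on problems with as much structure as matchings or intervals.
For bipartite matchings, the hope is justified: with duplications allowed, the optimum can be computed in polynomial time~\cite{HanakaPaths}.

The known negative results leave this hope open for the other problems.
It is NP-hard to find two disjoint perfect matchings~\cite{Holyer,Fomin} or two disjoint common bases~\cite{BS}, in the latter case even for a graphic matroid and a partition matroid~\cite{BCK,HKK}.
These results concern exact optimization.
For small $k$, the closest precedents of our work are the gap versions of edge coloring~\cite{Petrank,FOW}.
However, an error of order $1/k$ requires a constant fraction of the edge occurrences in the $k$ matchings to be repetitions, while by Vizing's theorem the gap for $k$-edge-coloring a simple $k$-regular graph vanishes as $k$ grows.
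Cevallos et al.~\cite{CEZconvex} observed that their convex relaxation cannot certify a factor better than $1-1/k$, which limits that relaxation only.
G\'alvez et al.~\cite{Galvez} proved inapproximability for diverse knapsack solutions and diverse independent sets, where a single optimal solution is already NP-hard to find.

Our main result is that, for matchings in general graphs, the error of the frameworks is optimal up to an absolute constant \emph{at every value of $k$}.
There is a constant $c>0$ such that, for every fixed $k\ge2$, finding $k$ diverse matchings is APX-hard and is NP-hard to approximate within $1-c/k$ (Theorem~\ref{thm:matching}).
This holds for perfect matchings in simple graphs of maximum degree three with unit weights.
The proof is a general reduction that needs only one small gadget for each problem.
Another gadget shows that finding $k$ diverse common bases is APX-hard for every fixed $k\ge2$, even for a graphic matroid and a partition matroid with unit weights (Theorem~\ref{thm:bases}).
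Thus both parts of the question in~\cite{Hanaka} have an affirmative answer.
For common bases, our hardness factor is $1-c/k^2$, which does not match the algorithms.

Our second result determines the leading constant for interval schedulings.
When $k$ is part of the input and the intervals have polynomially bounded weights, factor $1-(1-\varepsilon)/k$ is NP-hard to achieve for every $\varepsilon\in(0,1)$ (Theorem~\ref{thm:interval}).
Hence the error of the second framework cannot be reduced by any constant factor for this problem unless $\mathrm{NP}=\mathrm{RP}$, although the problem has a PTAS.
We start from a hard set system obtained by Feige's method~\cite{Feige}.
The new step is to show that weighted intervals with one cardinality constraint can simulate an arbitrary family of equal-size sets, with almost no loss in the coefficient of $1/k$.

Section~\ref{sec:prel} fixes notation and states the two hardness results that we use.
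Section~\ref{sec:framework} describes the general reduction, and Section~\ref{sec:appl} supplies the gadgets for matchings and common bases.
Section~\ref{sec:interval} treats interval schedulings, and Section~\ref{sec:concl} lists some remaining questions.

\section{Preliminaries}\label{sec:prel}

Let $E$ be a finite set with weights $w\colon E\to\mathbb Q_{\ge0}$, and let $\mathcal X\subseteq 2^E$ be a family of \emph{feasible solutions}.
The \emph{sum diversity} of a tuple $\mathcal Y=(Y_1,\dots,Y_k)$ of subsets of $E$ is $\ds(\mathcal Y)=\sum_{i<j}w(Y_i\mathbin\triangle Y_j)$.
The task is to maximize it over $\mathcal X^k$.
In the version \emph{without duplications}, the sets $Y_i$ have to be distinct.
Counting the contribution of each element gives the following formula.

\begin{observation}\label{obs:count}
If each $e\in E$ belongs to exactly $m(e)$ members of $\mathcal Y$, then
\[
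\ds(\mathcal Y)=\sum_{e\in E}w(e)\,m(e)(k-m(e))
=(k-1)\sum_{i=1}^k w(Y_i)-\sum_{e\in E}w(e)\,m(e)(m(e)-1).
\]
\end{observation}

In particular, an element of weight $w$ that is present in exactly $m$ members, or absent from exactly $m$ members, contributes $w\cdot((k-1)m-m(m-1))$.
This is at most $w(k-1)m$, with equality when $m\le1$.

The next definition handles the versions with and without duplications together.

\begin{definition}
For $\alpha=\alpha(k)$, a problem is \emph{$\alpha$-hard} if, given an instance and a number $D>0$, it is NP-hard to distinguish the following cases:
(Yes) some $k$ distinct feasible solutions have sum diversity at least $D$;
(No) every $k$-tuple of feasible solutions, with duplications allowed, has sum diversity less than $\alpha D$.
\end{definition}

Unless $\mathrm P=\mathrm{NP}$, neither version of an $\alpha$-hard problem has a polynomial-time algorithm with factor $\alpha$.
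We prove APX-hardness by L-reductions~\cite{PY}, also for both versions.
We write $[P]$ for the indicator of a statement $P$.

\subsection{Two sources of hardness}

An instance of \textsc{Bounded 3-Dimensional Matching} is a set of triples $T\subseteq V_1\times V_2\times V_3$, where the sets $V_i$ are disjoint and each of their elements lies in at least one and at most three triples.
The goal is to find as many disjoint triples as possible, and the optimum is denoted by $\nu(T)$.
A triple meets at most six others, so $\nu(T)\ge|T|/7$.

\begin{theorem}[\cite{Kann,ALMSS,CC}]\label{thm:3dm}
\textsc{Bounded 3-Dimensional Matching} is APX-hard.
Moreover, there is a constant $\gamma>0$ such that, given $T$ and an integer $\nu_0$, it is NP-hard to distinguish $\nu(T)\ge\nu_0$ from $\nu(T)<(1-\gamma)\nu_0$.
\end{theorem}

An instance of \textsc{Label Cover} consists of a simple bipartite graph with sides $A$ and $B$, alphabets $\Sigma_A$ and $\Sigma_B$, and a map $\pi_{ab}\colon\Sigma_A\to\Sigma_B$ for each edge $ab$.
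A labeling $f$ of $A$ by $\Sigma_A$ and of $B$ by $\Sigma_B$ \emph{satisfies} $ab$ if $\pi_{ab}(f(a))=f(b)$.
The \emph{value} of the instance is the largest fraction of edges satisfied by one labeling.

\begin{theorem}[\cite{ALMSS,Raz,Feige}]\label{thm:lc}
For every $\eta>0$, it is NP-hard to distinguish \textsc{Label Cover} instances of value $1$ from those of value at most $\eta$.
This holds even if all vertices on the same side have the same degree, and the degrees and alphabet sizes are bounded in terms of $\eta$.
\end{theorem}

\section{A framework for proving hardness with a fixed number of solutions}\label{sec:framework}

Throughout this section, we fix $k\ge2$ and $h\in\{0,1\}$ with $h+2\le k$.
Our plan is to attach a gadget to each triple of $T$.
The triple is selected if $h+2$ of the $k$ solutions activate its gadget, and it is rejected if $h$ of them do.
The gadget has to penalize the value in between.

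\begin{definition}
A \emph{gadget} is a finite weighted set together with a family of subsets, called \emph{states}, each of which is either \emph{active} or \emph{passive}.
For $a,b\ge0$, it is an \emph{$(h,a,b)$-gadget} if
\begin{enumerate}
\item every $k$-tuple of states with exactly $t$ active members has sum diversity at most $a+bt-[t=h+1]$, and
\item for each $t\in\{h,h+2\}$, some such tuple has sum diversity exactly $a+bt$.
\end{enumerate}
\end{definition}

Fix an $(h,a,b)$-gadget and an instance $T$.
We replace $T$ by $k$ disjoint copies of itself.
This preserves both statements of Theorem~\ref{thm:3dm}, and it makes $|T|$ and $n\coloneqq|V_1|+|V_2|$ multiples of $k$.

We first build an acyclic digraph.
A triple $\tau=(v_1,v_2,v_3)$ has $h+2$ \emph{tokens}, namely $v_1$, $v_2$, and $h$ new nodes private to $\tau$.
It also has $h+2$ \emph{slots}, namely $v_3$ and $h+1$ new nodes private to $\tau$.
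The total number of tokens is $N\coloneqq n+h|T|\le3|T|$.
Divide the tokens arbitrarily into $N/k$ groups of size $k$.
The nodes of the digraph are the tokens, the triples, the slots, one \emph{source} for each group, and $N/k$ \emph{sinks}.
There are arcs
\begin{itemize}
\item from each source to the tokens in its group,
\item from the tokens of each triple $\tau$ to $\tau$, and from $\tau$ to its slots,
\item from every slot to every sink, and
\item from every token to every sink. These arcs are called \emph{shortcuts}.
\end{itemize}

Next, we turn the digraph into a weighted undirected graph $G$.
Each token or slot $v$ becomes an edge $v^-v^+$ of weight $1$.
Each triple $\tau$ becomes a path $(\tau^-,p_\tau,q_\tau,\tau^+)$.
An arc $(u,v)$ becomes the edge $u^+v^-$, where $u^+=u$ for a source and $v^-=v$ for a sink.
Shortcuts have weight $(b+k-4/3)/(k-1)$, and all remaining edges have weight $0$.
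The graph $G$ is bipartite: one side $L$ consists of the vertices $v^+$ and $p_\tau$, and the other side $R$ consists of the vertices $v^-$ and $q_\tau$.

A perfect matching of $G$ \emph{visits} a token or slot $v$ if it omits $v^-v^+$, and it visits a triple $\tau$ if it contains $p_\tau q_\tau$.
It uses one arc at each source and sink, one entering and one leaving arc at each visited node, and no arc at any other node.
Hence its arcs form $N/k$ node-disjoint paths from the sources to the sinks.

Finally, we take a separate copy of the gadget for each triple.
A member of the family $\mathcal X_T$ is a perfect matching of $G$ together with one state of each copy, where the state for $\tau$ is active exactly when the matching visits $\tau$.

Consider a tuple $\mathcal Y\in\mathcal X_T^k$.
Its matchings define $N$ paths in total.
Let $\ell(v)$ be the number of these paths through a node $v$, and let $y$ be the number of them that use a shortcut.
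Then $\ell$ sums to $N$ over the tokens, and to $N-y$ over the triples as well as over the slots.
Put
\[
\Delta\coloneqq\sum_{v\text{ token or slot}}\ell(v)(\ell(v)-1)+\bigl|\{\tau\in T:\ell(\tau)=h+1\}\bigr|.
\]
We add the contributions of the tokens, slots, gadgets, and shortcuts, using Observation~\ref{obs:count}:
\begin{align}
\ds(\mathcal Y)&\le(k-1)N+(k-1)(N-y)+a|T|+b(N-y)+(b+k-\tfrac43)y-\Delta\notag\\
&=D_0+\frac{n-y}{3}-\Delta,\qquad\text{where }D_0\coloneqq(2k-2+b)N+a|T|-\frac n3>0.\label{eq:main}
\end{align}

\begin{lemma}\label{lem:complete}
There are $k$ distinct members of $\mathcal X_T$ with sum diversity $D_0+\frac23\nu(T)$.
\end{lemma}
\begin{proof}
Select $\nu(T)$ disjoint triples.
We route one path through each token.
The $h+2$ tokens of a selected triple are routed through that triple to its $h+2$ slots.
The private token of an unselected triple, if there is one, is routed through that triple to a private slot.
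The other $n-2\nu(T)$ tokens use shortcuts.
We choose the last arcs so that each sink receives exactly $k$ paths.
Every token and slot lies on at most one path, and $\ell(\tau)\in\{h,h+2\}$ for every $\tau$.
In particular, $\ell(\tau)\le k$.

Give each edge of $G$ that comes from an arc a multiplicity equal to the number of paths using that arc.
Give $v^-v^+$ multiplicity $k-\ell(v)$, and give the three edges of $(\tau^-,p_\tau,q_\tau,\tau^+)$ multiplicities $k-\ell(\tau)$, $\ell(\tau)$, and $k-\ell(\tau)$.
The result is a $k$-regular bipartite multigraph, which splits into $k$ perfect matchings by K\H{o}nig's theorem.
They are distinct, since each of them visits some token and no token is visited twice.

For each $\tau$, take $k$ states with $\ell(\tau)$ active members and sum diversity $a+b\ell(\tau)$.
Assign the active ones to the matchings that visit $\tau$, and the passive ones to the others.
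No shortcut is used twice, so \eqref{eq:main} holds with equality.
Here $\Delta=0$ and $n-y=2\nu(T)$.
\end{proof}

\begin{lemma}\label{lem:sound}
Given $\mathcal Y\in\mathcal X_T^k$, we can find in polynomial time a set of disjoint triples whose size $g$ satisfies $\ds(\mathcal Y)\le D_0+\frac23g$.
\end{lemma}
\begin{proof}
Call a token or slot $v$ \emph{crowded} if $\ell(v)\ge2$.
Let $z(\tau)$ be the number of paths through $\tau$ that contain a crowded node.
Each path contains at most one triple, so
\begin{equation}\label{eq:crowded}
\sum_{\tau\in T}z(\tau)\le\sum_{v\text{ crowded}}\ell(v)\le\sum_{v\text{ token or slot}}\ell(v)(\ell(v)-1).
\end{equation}
The other paths through $\tau$ use distinct tokens of $\tau$, and hence $\ell(\tau)\le h+2+z(\tau)$.

Call $\tau$ \emph{good} if $\ell(\tau)=h+2$ and $z(\tau)=0$, and let $g$ be the number of good triples.
The paths through a good triple use all of its tokens and slots, and no other path uses any of these nodes.
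Therefore, the good triples are disjoint.

Suppose that $\tau$ is not good.
If $z(\tau)\ge1$, then $\ell(\tau)-h\le2+z(\tau)\le3z(\tau)$.
If $z(\tau)=0$, then $\ell(\tau)\le h+1$, and so $\ell(\tau)-h\le[\ell(\tau)=h+1]$.
With \eqref{eq:crowded}, this yields
\[
n-y=\sum_{\tau\in T}(\ell(\tau)-h)\le2g+3\Delta.
\]
Substituting this into \eqref{eq:main} proves the lemma.
\end{proof}

We say that a problem \emph{expresses} the gadget if, given $T$, we can construct in polynomial time an instance and a number $\sigma>0$ with the following property.
The feasible solutions of the instance are in a polynomial-time computable bijection with $\mathcal X_T$, and the tuple $\mathcal Y'$ that corresponds to any $\mathcal Y\in\mathcal X_T^k$ satisfies
\begin{equation}\label{eq:express}
\ds(\mathcal Y)\le\ds(\mathcal Y')/\sigma\le\ds(\mathcal Y)+\tfrac13.
\end{equation}

\begin{theorem}\label{thm:framework}
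Let $k\ge2$ be fixed, and let $h\in\{0,1\}$ satisfy $h+2\le k$.
A problem that expresses an $(h,a,b)$-gadget is APX-hard and $\bigl(1-\frac{\gamma}{63(2k+a+b)}\bigr)$-hard for this value of $k$, where $\gamma$ is the constant in Theorem~\ref{thm:3dm}.
\end{theorem}
\begin{proof}
We divide all objective values by $\sigma$, and we write $\nu=\nu(T)$ and $M=2k+a+b$.
Since $N\le3|T|$, we have $D_0+|T|\le3M|T|$.
By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, the optimum of either version satisfies
\[
D_0+\tfrac23\nu\le{\rm OPT}\le D_0+\tfrac23\nu+\tfrac13\le3M|T|\le21M\nu.
\]
From a solution of value ${\rm ALG}$, Lemma~\ref{lem:sound} gives $g$ disjoint triples with ${\rm ALG}\le D_0+\frac23g+\frac13$.
If $g<\nu$, then ${\rm OPT}-{\rm ALG}\ge\frac23(\nu-g)-\frac13\ge\frac13(\nu-g)$.
Thus $\nu-g\le3({\rm OPT}-{\rm ALG})$ always holds, and we have an L-reduction.

For the gap, we may assume that $|T|/7\le\nu_0\le|T|$, as the other instances are trivial.
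Put $D=D_0+\frac23\nu_0$, so that $D\le21M\nu_0$.
If $\nu\ge\nu_0$, then Lemma~\ref{lem:complete} gives the Yes case.
If $\nu<(1-\gamma)\nu_0$, then $\nu_0-\nu\ge1$, and every tuple has value at most
\[
D-\tfrac23(\nu_0-\nu)+\tfrac13\le D-\tfrac13(\nu_0-\nu)<D-\frac{\gamma\nu_0}{3}\le\Bigl(1-\frac{\gamma}{63M}\Bigr)D.\qedhere
\]
\end{proof}

\section{Applications of the framework}\label{sec:appl}

To obtain an error of order $1/k$ from Theorem~\ref{thm:framework}, we need a gadget with $a+b=O(k)$.
We construct one for matchings.
For common bases, we construct one with $a+b=O(k^2)$.

All weights in this section, including those of the shortcuts, are multiples of $1/(3(k-1))$ between $0$ and $4$.
The following observation will let us remove them.

\begin{observation}\label{obs:unit}
Let $E$ have such weights, and put $\sigma=6(k-1)k^2|E|$.
Replace each $e\in E$ by $\sigma w(e)+3$ elements of unit weight; this number is odd.
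Suppose that two solutions differ in all of these elements if they differed in $e$, and in none of them otherwise.
Then the old and new sum diversities satisfy \eqref{eq:express}.
\end{observation}

Indeed, the new sum diversity is $\sigma$ times the old one plus a term between $0$ and $3|E|k^2/4\le\sigma/3$.

\subsection{Matchings}

\begin{definition}[\DM~\cite{Hanaka}]
The input is a graph with positive edge weights and integers $k$ and $r$.
The feasible solutions are the matchings with at least $r$ edges, and we seek $k$ of them with maximum sum diversity.
\end{definition}

We always take $r$ to be half the number of vertices, so the feasible solutions are the perfect matchings.
We replace each edge $pq=p_\tau q_\tau$ of $G$ by a small graph on an even number of new vertices, whose only outside neighbors are $p$ and $q$.
By parity, a perfect matching matches both or neither of $p$ and $q$ to the new vertices.
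Its restriction to the new edges is an active state in the first case and a passive state in the second.
Since $pq$ has weight $0$, the perfect matchings of the resulting graph correspond bijectively to $\mathcal X_T$, with the same distances.

Suppose first that $k\ge3$.
The new vertices form a path $(u_1,\dots,u_6)$.
The edges $e_i=u_{2i-1}u_{2i}$ for $i=1,2,3$ have weight $1$, and the other two edges of the path have weight $0$.
The path is attached to $p$ and $q$ by the following eight edges.
\[
\begin{array}{c|ccc|ccc|cc}
\text{edge}&pu_2&pu_4&pu_6&qu_1&qu_3&qu_5&pu_1&qu_6\\\hline
\text{weight}&2&1&0&0&1&2&2/(k-1)&0
\end{array}
\]
The last two edges make the graph nonbipartite.
They create a state that is the best choice for a single active solution, but that conflicts with every other active state.

\begin{lemma}\label{lem:path}
For $k\ge3$, this graph is a $(1,3,3k-4)$-gadget.
\end{lemma}
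\begin{proof}
The only passive state is $\{e_1,e_2,e_3\}$.
After two vertices are deleted from the path, the rest has a perfect matching exactly when the smaller deleted index is odd and the larger one is even, and that matching is unique.
Hence the active states are the following.
\begin{itemize}
\item For $1\le i\le j\le3$, the state $S_{ij}$ uses $qu_{2i-1}$ and $pu_{2j}$.
Among $e_1,e_2,e_3$, it omits exactly $e_i,\dots,e_j$.
The number of omitted edges plus the weight of the two attaching edges is $(j-i+1)+(i-1)+(3-j)=3$.
\item The state $S^*$ uses $pu_1$ and $qu_6$, and it omits all of $e_1,e_2,e_3$.
The corresponding sum is $3+2/(k-1)$.
\end{itemize}
Take $k$ states, of which $t$ are active and $t^*$ are equal to $S^*$.
Let $n_i$ of them omit $e_i$.
By Observation~\ref{obs:count}, their sum diversity is at most $3(k-1)t+\rho$, where
\[
\rho\coloneqq2t^*-\sum_{i=1}^3n_i(n_i-1),
\]
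and equality holds if no attaching edge is used twice.

Clearly $\rho\le2t^*$.
On the other hand, $n_1+n_2+n_3\ge t+2t^*$, and $x(x-1)\ge2(x-1)$ for every integer $x$.
Thus $\rho\le2t^*-2(t+2t^*-3)=6-2t-2t^*$.
Averaging the two bounds gives $\rho\le3-t$.
Since $\rho$ is an even integer, this improves to $\rho\le0$ when $t=2$.
The sum diversity is therefore at most $3+(3k-4)t-[t=2]$.

For $t=1$, the bound is attained by $S^*$, where $\rho=2$.
For $t=3$, it is attained by $S_{11},S_{22},S_{33}$, which use six different attaching edges and give $\rho=0$.
\end{proof}

For $k=2$, we use a cycle $(u_1,u_2,u_3,u_4)$ with the attaching edges $pu_2$, $pu_3$, $qu_1$, and $qu_4$.
The edges $u_1u_2$ and $u_3u_4$ have weight $1$, and all others have weight $0$.

\begin{lemma}\label{lem:cycle}
For $k=2$, this graph is a $(0,2,0)$-gadget.
\end{lemma}
\begin{proof}
The passive states are $\{u_1u_2,u_3u_4\}$ and $\{u_2u_3,u_4u_1\}$, and their distance is $2$.
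The active states are $\{pu_2,qu_1,u_3u_4\}$ and $\{pu_3,qu_4,u_1u_2\}$, and their distance is also $2$.
An active state and a passive state are at distance $1$.
\end{proof}

It remains to bound the degrees and remove the weights.
While there is a vertex $v$ of degree more than three, we replace it by a path $(v',v'',v''')$ with edges of weight $0$, move two of its edges to $v'$, and move the others to $v'''$.
Every perfect matching extends uniquely to the new graph, and all perfect matchings of the new graph arise in this way.
Afterwards, we replace each edge $e$ by a path with $\sigma w(e)+3$ edges, as in Observation~\ref{obs:unit}.
A perfect matching uses either exactly the odd-numbered edges of this path, which corresponds to using $e$, or exactly the even-numbered ones.
So the observation applies, and the final graph is simple.
In both Lemma~\ref{lem:path} and Lemma~\ref{lem:cycle}, we have $2k+a+b\le5k$.
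Theorem~\ref{thm:framework} now gives the following, with $c=\gamma/315$.

\begin{theorem}\label{thm:matching}
There is an absolute constant $c>0$ such that, for every fixed $k\ge2$, \DM{} is APX-hard and $(1-c/k)$-hard.
This holds even for perfect matchings in simple graphs of maximum degree three with unit weights.
\end{theorem}

Together with the algorithm of~\cite{Hanaka}, this shows that the best polynomial-time factor for $k$ diverse matchings is $1-\Theta(1/k)$ unless $\mathrm P=\mathrm{NP}$, even if the exponent of the running time may depend on $k$.

\subsection{Common bases of two matroids}

\begin{definition}[\DCB~\cite{Hanaka}]
The input is a pair of matroids on a common ground set with positive weights, and an integer $k$.
The feasible solutions are the common bases, and we seek $k$ of them with maximum sum diversity.
\end{definition}

We construct an explicit graphic matroid $\mathcal M_1$ and a partition matroid $\mathcal M_2$ whose bases contain exactly one element from each class.
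We start with the ground set $E(G)$.
For each vertex in $L$, the incident edges of $G$ form a component of parallel edges in the graph defining $\mathcal M_1$.
For each vertex in $R$, the incident edges form a class of $\mathcal M_2$.
The common bases are then the perfect matchings of $G$.

Our gadget is based on $K_4$ with its three perfect matchings as classes.
This is the classical example in which common bases cannot be packed, and copies of $K_4$ also appear in the reduction of~\cite{BCK}.
For each triple $\tau$, add a new component $K_4$ with vertices $0,1,2,3$ to the graph of $\mathcal M_1$.
Let $f_i$ be its edge $0i$, and let $\bar f_i$ be the edge disjoint from $f_i$.
Write $e=p_\tau q_\tau$.
In $\mathcal M_2$, replace $e$ by $f_1$ in the class of $q_\tau$, and add the classes
\[
\{e,\bar f_1\},\qquad\{f_2,\bar f_2\},\qquad\{f_3,\bar f_3\}.
\]
A common base has three edges in this $K_4$, including one from each of the last two classes.
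So it contains exactly one of $f_1$ and $\bar f_1$.
It also contains exactly one of $e$ and $\bar f_1$, and hence it contains $e$ if and only if it contains $f_1$.
It follows that its restriction to $E(G)$ is still a perfect matching.
The spanning trees of $K_4$ with one edge from each pair $\{f_i,\bar f_i\}$ are the four stars, which we classify as follows:
\[
\text{active: }\{f_1,f_2,f_3\},\ \{f_1,\bar f_2,\bar f_3\};\qquad
\text{passive: }\{\bar f_1,f_2,\bar f_3\},\ \{\bar f_1,\bar f_2,f_3\}.
\]
Conversely, a perfect matching of $G$ becomes a common base if we add any active star for each visited triple and any passive star for each other triple.

We give weight $0$ to $f_1$ and $\bar f_1$, and weight $1$ to $\bar f_2$ and $f_3$.
We replace each of $f_2$ and $\bar f_3$ by $k$ copies of weight $(k-2)/(k-1)$ that are parallel in both matroids.
A state may use any one of the copies.
The family of common bases is now exactly $\mathcal X_T$ for this gadget.

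\begin{lemma}\label{lem:k4}
For $k\ge2$, this is a $(0,2(k-1)^2,0)$-gadget.
\end{lemma}
\begin{proof}
Take $k$ states, of which $t$ are active.
Let $n_1$ of them use a copy of $f_2$, and let $n_2$ of them use a copy of $\bar f_3$.
By Observation~\ref{obs:count}, the sum diversity is at most
\[
\sum_{i=1}^2\bigl(n_i(k-n_i)+(k-2)n_i\bigr)=2(k-1)^2-\sum_{i=1}^2\bigl(n_i-(k-1)\bigr)^2,
\]
with equality if no copy is used twice.
An active state uses exactly one of $f_2$ and $\bar f_3$, while a passive state uses both or neither.
If $t=1$, then $n_1+n_2$ is odd, and the last sum is at least $1$.

For $t=0$, take the first passive star $k-1$ times and the second one once.
For $t=2$, take the first passive star $k-2$ times and each active star once.
In both cases $n_1=n_2=k-1$, and we can choose the copies to be distinct.
\end{proof}

To remove the weights, replace each element $e$ by $e_1,\dots,e_{2j+1}$, where $2j+1=\sigma w(e)+3$.
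The element $e_1$ takes the place of $e$ in $\mathcal M_1$, and $e_{2j+1}$ takes its place in $\mathcal M_2$.
For $1\le i\le j$, the pair $\{e_{2i-1},e_{2i}\}$ is a new class of $\mathcal M_2$, and $\{e_{2i},e_{2i+1}\}$ is a new component of two parallel edges in $\mathcal M_1$.
A common base contains either exactly the odd-numbered elements, which corresponds to using $e$, or exactly the even-numbered ones.
So Observation~\ref{obs:unit} applies.
Since $2k+2(k-1)^2\le2k^2$, Theorem~\ref{thm:framework} yields the following.

\begin{theorem}\label{thm:bases}
There is an absolute constant $c>0$ such that, for every fixed $k\ge2$, \DCB{} is APX-hard and $(1-c/k^2)$-hard.
This holds even for an explicitly given graphic matroid and partition matroid with unit weights.
\end{theorem}

\section{The optimal leading constant for interval schedulings}\label{sec:interval}

\begin{definition}[\DIS~\cite{Hanaka}]
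The input is a set of closed intervals with integer endpoints and positive weights, and integers $k$ and $r$.
The feasible solutions are the \emph{$r$-schedulings}, that is, the sets of exactly $r$ pairwise disjoint intervals.
We seek $k$ of them with maximum sum diversity.
\end{definition}

This problem is solvable in polynomial time for fixed $k$~\cite{Hanaka}, so $k$ is part of the input in this section.
We first obtain a set system in which it is hard to do better than choosing sets independently at random.
The construction is Feige's~\cite{Feige}, and statements of the same kind are known for concave coverage~\cite{BFF} and congestion games~\cite{PG}.
We include a proof because we need one inequality that holds for any number of chosen sets, with repetitions.

\begin{lemma}\label{lem:sets}
Fix $\delta\in(0,1)$.
Given subsets $S_1,\dots,S_N$ of a set $U$, all of the same size $s\ge1$, where $|U|=k_0s$ for an integer $k_0$, it is NP-hard to distinguish the following cases.
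\begin{enumerate}
\item Some $k_0$ of the sets partition $U$.
\item For every $t\ge0$ and every list of $t$ of the sets, with repetitions allowed,
\[
\sum_{u\in U}m(u)(m(u)-1)\ge2ts-(1+\delta)|U|,
\]
where $m(u)$ is the number of listed sets containing $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\theta=\delta/6$, and apply Theorem~\ref{thm:lc} with $\eta=\delta\theta^2/30$.
Let $\Gamma(v)$ denote the neighborhood of a vertex $v$, and let $d$ be the degree of the vertices in $B$.
The set $U$ consists of all pairs $(b,x)$ with $b\in B$ and $x\colon\Sigma_B\to\Gamma(b)$.
For $a\in A$ and $\alpha\in\Sigma_A$, define
\[
S_{a,\alpha}=\{(b,x):b\in\Gamma(a),\ x(\pi_{ab}(\alpha))=a\}.
\]
These sets have the same size $s=|\Gamma(a)|\,d^{|\Sigma_B|-1}$, and $|U|=|A|s$.
If a labeling $f$ satisfies all edges, then $(b,x)\in S_{a,f(a)}$ holds exactly for $a=x(f(b))$.
This gives the first case with $k_0=|A|$.

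Suppose that the value is at most $\eta$.
Take a list of $t$ sets, and let $t_a$ of them have first index $a$.
Fix $b\in B$, and choose $x$ uniformly at random.
For $\beta\in\Sigma_B$, let $\xi_\beta$ be the number of listed sets $S_{a,\alpha}$ with $a=x(\beta)$ and $\pi_{ab}(\alpha)=\beta$.
The variables $\xi_\beta$ are independent, and their sum is $m(b,x)$, whose mean is $\mu_b=\frac1d\sum_{a\in\Gamma(b)}t_a$.
Hence
\[
Q_b\coloneqq\E\bigl[m(b,x)(m(b,x)-1)\bigr]=\mu_b^2-\mu_b+\sum_\beta{\rm Var}[\xi_\beta].
\]
Call $b$ \emph{bad} if $\mu_b<3$ and $\Pr[\xi_\beta>0]>\theta$ for some $\beta$.
There are three possibilities.
\begin{itemize}
\item If $\mu_b\ge3$, then $Q_b\ge\mu_b^2-\mu_b\ge2\mu_b$.
\item If $b$ is bad, then $Q_b\ge\mu_b^2-\mu_b\ge2\mu_b-9/4$.
\item Otherwise, $\E[\xi_\beta]^2\le\theta\,\E[\xi_\beta^2]$ for every $\beta$ by the Cauchy--Schwarz inequality.
As $\xi_\beta$ is integral, ${\rm Var}[\xi_\beta]\ge(1-\theta)\E[\xi_\beta]$.
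Thus $Q_b\ge\mu_b^2-\theta\mu_b\ge2\mu_b-1-3\theta$.
\end{itemize}

Let $\zeta$ be the fraction of bad vertices in $B$.
Label each bad $b$ with a symbol $\beta$ that witnesses its badness.
Label each $a$ with $t_a>0$ by the second index of a uniformly random one of its $t_a$ listed sets, and label the other vertices arbitrarily.
A bad vertex $b$ has more than $\theta d$ neighbors $a$ with a listed set $S_{a,\alpha}$ such that $\pi_{ab}(\alpha)=\beta$.
Since $\mu_b<3$, fewer than $\theta d/2$ of its neighbors have $t_a\ge6/\theta$.
So at least $\theta d/2$ edges at $b$ are each satisfied with probability at least $\theta/6$.
It follows that $\zeta\theta^2/12\le\eta$, that is, $\zeta\le2\delta/5$.

The average of $\mu_b$ over $B$ is $ts/|U|$.
Therefore, the average of $Q_b$ is at least $2ts/|U|-1-3\theta-\frac54\zeta\ge2ts/|U|-1-\delta$.
Multiplying by $|U|$ gives the second case.
\end{proof}

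We now encode such a set system by intervals.
Each element of $U$ will be a heavy interval, and the consecutive elements of each set will be joined by lighter intervals.
The difficulty is that a scheduling can switch from one set to another at a common element.
We use the cardinality constraint to make such a scheduling lose at least one unit of weight.
We then make $k$ so large that this loss outweighs anything gained by switching.

For integers $x<y$, we write $[x,y)$ for the closed interval $[x,y-1]$ and call $y-x$ its \emph{length}.
A \emph{tiling} of $[x,y)$ is a set of disjoint intervals whose integer points are exactly $x,\dots,y-1$.
Let $U=\{1,\dots,n\}$, and define
\begin{gather*}
\lambda=2n+1,\qquad\psi(i)=i+sNi^2,\qquad H=2s\psi(N),\qquad K=\lceil2s/\delta\rceil(H+1),\\
\omega=K\lambda+1,\qquad W=\lambda(Ks+H+1).
\end{gather*}
Here $\omega$ will be the weight of an element, and $W$ will be the weight of a scheduling that encodes a set.
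The elements carry almost all of this weight:
\begin{equation}\label{eq:heavy}
\frac{\omega s}{W}\ge\frac{Ks}{Ks+H+1}\ge1-\delta.
\end{equation}

Put $x_u=u(K+H+2)\lambda+2u-1$ for $1\le u\le n+1$.
Put $y_0=0$ and $y_u=x_u+\lambda+\omega$ for $1\le u\le n$.
Modulo $\lambda$, we have $x_u\equiv2u-1$ and $y_u\equiv2u$.
In particular, $\Lambda\coloneqq x_{n+1}$ is a multiple of $\lambda$.
A \emph{block} consists of the following intervals.
\emph{The weight of every interval is its length minus $\lambda$.}
\begin{itemize}
\item For each integer $x$ with $0\le x\le\Lambda-\lambda$, there is a \emph{filler} $[x,x+\lambda)$, of weight $0$.
\item For each $u\in U$, there is an \emph{element interval} $J_u=[x_u,y_u)$, of weight $\omega$.
\item For each set $S_i=\{u_1<\dots<u_s\}$, put $u_0=0$ and $u_{s+1}=n+1$.
For $0\le j\le s$, there is a \emph{connector of $S_i$ from $u_j$ to $u_{j+1}$}.
It starts at $y_{u_j}$ and has weight $\lambda\varphi+2(u_{j+1}-u_j)-1$.
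Its \emph{code} $\varphi$ is $\psi(i)$ if $j<s$, and $H-s\psi(i)$ if $j=s$.
In the latter case, the connector is called \emph{final}.
\end{itemize}
All codes lie between $0$ and $H$, and the codes of final connectors are at least $H/2$.
A connector to $u$ has the form $[x,y)$ with $y\le x_u$ and $y\equiv x_u\pmod\lambda$.
Hence all these intervals lie in $[0,\Lambda)$.
They are pairwise different because $\psi$ is injective.

Our instance consists of $C\coloneqq2\omega s+1$ blocks, translated by $0,\Lambda,\dots,(C-1)\Lambda$, with
\[
r=(C\Lambda-W)/\lambda,\qquad k=Ck_0.
\]
For fixed $\delta$, all these numbers are polynomial in $n$ and $N$.

For a block and an index $i$, take the connectors of $S_i$ and the intervals $J_u$ with $u\in S_i$ in that block.
They are disjoint, and all gaps that they leave in $[0,C\Lambda)$ can be tiled with fillers.
We call the resulting tiling the \emph{canonical scheduling} of $S_i$ in that block.

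\begin{lemma}\label{lem:canonical}
Every $r$-scheduling has weight at most $W$.
The $r$-schedulings of weight exactly $W$ are precisely the canonical schedulings.
\end{lemma}
\begin{proof}
An $r$-scheduling $Y$ has total length $r\lambda+w(Y)\le C\Lambda=r\lambda+W$.
Thus $w(Y)\le W$, with equality exactly when $Y$ tiles $[0,C\Lambda)$.
Conversely, a tiling of weight $W$ has exactly $r$ intervals.
So it suffices to show that the tilings of weight $W$ are the canonical schedulings.

No interval crosses the boundary of a block, so we first describe the tilings of $[0,\Lambda)$, from left to right.
A filler preserves the current position modulo $\lambda$, and the tiling must end in residue $0$.
Apart from fillers, the only interval starting in residue $2u-1$, for $1\le u\le n$, is $J_u$.
The only ones starting in residue $2u$, for $0\le u\le n$, are the connectors from $u$, and they all start at $y_u$.
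Therefore, a tiling that begins with a filler consists of fillers only.
Any other tiling, which we call \emph{busy}, has the following form when its fillers are ignored: a connector from $0$ to some $v_1$, the interval $J_{v_1}$, a connector from $v_1$ to some $v_2$, and so on, ending with $J_{v_t}$ and a final connector.
Here $t\ge1$, and exactly $t$ of the connectors are not final.
Its weight telescopes to $\lambda(1+Kt+\Phi)$, where $\Phi$ is the sum of its codes.
A canonical scheduling has $t=s$ and $\Phi=H$, so its weight is $W$.

Now take any tiling of $[0,C\Lambda)$ of weight $W$.
Suppose that it has $z$ busy blocks, and $t$ element intervals and code sum $\Phi$ in total.
Then $z\le t$, there are $t+z$ connectors, and
\[
z+Kt+\Phi=Ks+H+1.
\]
If $t>s$, the left side is too large, because $K>H+1$.
If $t<s$, it is at most $K(s-1)+s(1+2H)<Ks$.
Hence $t=s$, $z\ge1$, and $z+\Phi=H+1$.
If $z\ge2$, then the final connectors alone give $\Phi\ge H$, which is impossible.
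So $z=1$ and $\Phi=H$.

Let the final connector belong to $S_i$, and let the others belong to $S_{i_1},\dots,S_{i_s}$.
We finish with a convexity argument in the style of Behrend~\cite{Behrend}.
The equation $\Phi=H$ says that
\[
\sum_{j=1}^s(i_j-i)+sN\sum_{j=1}^s(i_j^2-i^2)=0.
\]
The first sum has absolute value less than $sN$, so both sums vanish.
Consequently,
\[
\sum_{j=1}^s(i_j-i)^2=\sum_{j=1}^s(i_j^2-i^2)-2i\sum_{j=1}^s(i_j-i)=0.
\]
All connectors thus belong to $S_i$, and the tiling is canonical.
\end{proof}

\begin{theorem}\label{thm:interval}
For every constant $\varepsilon\in(0,1)$, \DIS{} with $k$ part of the input is $\bigl(1-\frac{1-\varepsilon}{k}\bigr)$-hard.
This holds even if $k$, the endpoints, and the weights are polynomially bounded integers.
\end{theorem}
\begin{proof}
Apply the construction with $\delta=\varepsilon/3$, and put $D=k(k-1)W$.
If $k_0$ sets partition $U$, take their canonical schedulings in each of the $C$ blocks.
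These $k$ schedulings are distinct and share only fillers.
By Observation~\ref{obs:count}, their sum diversity is $D$.

Suppose that the second case of Lemma~\ref{lem:sets} holds.
Let $\mathcal Y$ be a $k$-tuple of $r$-schedulings, and let $z$ of its members be noncanonical.
By Lemma~\ref{lem:canonical} and integrality, each of these has weight at most $W-1$.
We apply Lemma~\ref{lem:sets} to the canonical members in each block separately.
Since $Cn=ks$, summing over the blocks gives
\[
\sum_{I}w(I)\,m(I)(m(I)-1)\ge\omega\bigl(2(k-z)s-(1+\delta)ks\bigr)=(1-\delta)\omega sk-2\omega sz,
\]
where $m(I)$ is the number of members of $\mathcal Y$ containing the interval $I$.
Using Observation~\ref{obs:count}, the inequality $k-1\ge2\omega s$, and \eqref{eq:heavy}, we obtain
\[
\ds(\mathcal Y)\le(k-1)(kW-z)-(1-\delta)\omega sk+2\omega sz\le D-(1-\delta)^2kW.
\]

The problem requires positive weights, so we now change the weight of each filler to $1/(k^2r)$.
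This raises the sum diversity of any tuple by an amount in the range from $0$ to less than $1$, and it preserves the Yes case.
In the No case, since $\delta kW\ge1$, every tuple has sum diversity less than
\[
D-(1-2\delta)kW+1\le D-(1-\varepsilon)kW<\Bigl(1-\frac{1-\varepsilon}{k}\Bigr)D.
\]
Multiplying all weights and $D$ by $k^2r$ makes them integers.
\end{proof}

\begin{corollary}
Consider \DIS{} with duplications allowed and with $k$ given in unary, and let $\varepsilon\in(0,1)$ be a constant.
A randomized polynomial-time algorithm achieves factor $1-(1+\varepsilon)/k$ in expectation.
Unless $\mathrm{NP}=\mathrm{RP}$, no such algorithm achieves factor $1-(1-\varepsilon)/k$.
\end{corollary}
\begin{proof}
The first statement is the $(1-\delta)(1-1/k)$-approximation of~\cite[Section~5]{Hanaka} with $\delta=\varepsilon/k$.
For the second, suppose that the relative error $1-{\rm ALG}/{\rm OPT}$ has expectation at most $(1-\varepsilon)/k$.
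By Markov's inequality, it is at most $(1-\varepsilon/2)/k$ with probability at least $\varepsilon/2$.
Repeating the algorithm then decides the gap problem of Theorem~\ref{thm:interval} for $\varepsilon/2$ with one-sided error.
\end{proof}

\section{Conclusion}\label{sec:concl}

We proved that \DM{} and \DCB{} are APX-hard for every fixed $k\ge2$.
Unless $\mathrm P=\mathrm{NP}$, an error of order $1/k$ is unavoidable for matchings at every fixed $k$.
For weighted interval schedulings with duplications and with $k$ part of the input, the best coefficient of $1/k$ is exactly $1$ unless $\mathrm{NP}=\mathrm{RP}$.

Several gaps remain.
For common bases, our lower bound on the error is of order $1/k^2$, while the frameworks of~\cite{Hanaka} give $O(1/k)$.
A gadget with $a+b=O(k)$ would close this gap, but Lemma~\ref{lem:path} relies on odd cycles, and we know no counterpart for two matroids.
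For matchings, the constant $c$ that we obtain is small, and it would be interesting to find the exact threshold already for $k=2$.
Finally, the reduction for interval schedulings depends on the weights, and it does not exclude a smaller error for unit weights.

\end{document}
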